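# Rolle's theorem for gradients on sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $A$ in a Banach space $X$ is called critical for a Lipschitz continuous function $f$ if the gradient $\partial f(A)$ of Mankau & Schuricht contains zero. For every infinite dimensional $X$ and every $r<\frac13$ we construct a Lipschitz continuous function that agrees with the norm outside the open unit ball and has no critical ball of radius $r$. The number $\frac13$ is optimal if $X$ is uniformly convex: then every Lipschitz continuous function that is constant on the unit sphere has critical balls of all radii $r>\frac13$. The corresponding best constant is $\frac12$ for the class of all reflexive spaces and $1$ for the class of all Banach spaces.

## 1 Introduction

A robust descent method for a nonsmooth function $f$ looks for a direction in which $f$ decreases on a whole ball around the iteration point. It keeps the radius while such a direction exists, and it stops or reduces the radius otherwise. We call a ball without a common descent direction critical. A coercive function on $\mathbb R^n$ has critical balls of every radius, since it has a minimizer. In infinite dimensions there may be no critical point, and it is not clear whether small critical balls exist at all.

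Extending ideas of Goldstein [8], Mankau & Schuricht [12] introduced the gradient $\partial f(A)$ on a subset $A$ of a Banach space $X$. They showed that $A$ has a descent direction exactly if $0\notin\partial f(A)$. Every noncritical point is the center of a noncritical ball, and on a compact set of such points one radius serves for all centers (cf. [12, Prop. 2.14, 2.16]). We ask how large a common radius can be without compactness. The natural setting is that of Rolle's theorem, where $f$ is constant on the unit sphere.

For single points the situation is well understood. Shkarin [14] showed that Rolle's theorem fails in infinite dimensions. Azagra & Jiménez-Sevilla [4] obtained counterexamples in every infinite dimensional space with a smooth bump function. There are also general approximation results by functions without critical points (cf. [1], [7]). On the positive side one has approximate Rolle theorems, which provide arbitrarily small derivatives or subgradients (cf. [2], [3]). The complexity bounds for Goldstein's gradient in [15], [10] likewise concern small elements of the gradient on a ball. To our knowledge, the radius that forces this gradient to contain zero exactly has not been determined before.

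In Section 2 we define this critical radius $\varrho(X)$ and bound it from above. We get $\varrho(X)\le\frac12$ for reflexive spaces, and $\varrho(X)\le\frac13$ if the norm also has the Kadec–Klee property. Section 3 contains the main construction, which gives $\varrho(X)\ge\frac13$ for every infinite dimensional Banach space. The example can be taken convex if $X$ is not reflexive, and with Lipschitz continuous derivative if $X$ is a Hilbert space. Thus $\varrho(X)=\frac13$ in all infinite dimensional uniformly convex spaces, whatever their modulus of convexity. Further examples show that equivalent norms on $\ell^2$ give values arbitrarily close to $\frac12$, and that $\varrho(c_0)=1$. We close with a consequence for descent methods.

*Notation:* Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$. Open balls are written $B_r(x)$. We set $B:=B_1(0)$ and let $S$ be the unit sphere. The subdifferential of the norm at $y$ is
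$$J(y)=\{b\in X^*\mid \|b\|\le1,\ \langle b,y\rangle=\|y\|\}.$$
Closed and open segments are $[x,y]$ and $]x,y[$. The symbols $\partial f(y)$ and $f^0(y;h)$ have the meaning of Clarke [6]. For continuous convex $f$ they are the usual subdifferential and directional derivative, so that $f^0(y;h)\le f(y+h)-f(y)$.

## 2 Critical balls

Let $f$ be Lipschitz continuous on a neighborhood of a nonempty set $A\subset X$. Following [12] we set
$$\partial f(A):=\overline{\operatorname{conv}}^{\,*}\bigcup_{y\in A}\partial f(y),\qquad f^0(A;h):=\sup_{y\in A}f^0(y;h).\tag{2.1}$$
A vector $h$ with $f^0(A;h)<0$ is a *descent direction* on $A$. We call $A$ *critical* if $0\in\partial f(A)$ and *regular* otherwise.

We use the following facts (cf. [12, Prop. 2.3, Cor. 3.6]). The function $f^0(A;\cdot)$ is Lipschitz continuous and is the support function of $\partial f(A)$. The descent directions form an open set, which is nonempty exactly if $A$ is regular. For a descent direction $h$ and $t>0$ one has
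$$f(y+th)\le f(y)+tf^0(A;h)\qquad\text{if }\ ]y,y+th[\ \subset A,\tag{2.2}$$
provided that $f$ is continuous on the closed segment.

In Rolle's theorem only gradients at interior points should count. Therefore we consider the nonempty open convex sets
$$A_r(x):=B_r(x)\cap B\qquad(x\in\overline B,\ r>0).$$
We say that *Rolle's theorem holds with radius $r$* if every Lipschitz continuous $f:\overline B\to\mathbb R$ that is constant on $S$ has a critical set $A_r(x)$. It then holds with all larger radii. The *critical radius* of $X$ is
$$\varrho(X):=\inf\{r>0\mid\text{Rolle's theorem holds with radius } r\}.\tag{2.3}$$
In finite dimensions $f$ has an extremum in $B$, so $\varrho(X)=0$. We always have $\varrho(X)\le1$, because a descent direction $h\in S$ on $A_1(0)=B$ would give $f(h)<f(-h)$.

Recall that $X$ has the *Kadec–Klee property* if $x_k\rightharpoonup x$ and $\|x_k\|\to\|x\|$ imply $x_k\to x$. Uniformly convex spaces are reflexive and have this property.

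**Theorem 2.4** (existence of critical balls). *Let $X$ be reflexive.*

1. *Rolle's theorem holds with every radius $r>\frac12$.*
2. *If $X$ has the Kadec–Klee property, it holds with every radius $r>\frac13$.*
3. *If $X$ has the Kadec–Klee property and is uniformly smooth, it also holds with $r=\frac13$.*

The number $\frac13$ arises as follows. If all balls of radius $r$ are regular, the low sublevel sets of $f$ leave a hole of radius almost $r$ around the origin. Descent directions point outwards at the rim of this hole and inwards at $S$. Hence the two must be about $2r$ apart. We begin with the behavior at $S$.

**Proposition 2.5** (descent directions near the sphere). *Let $\dim X\ge2$ and let $f:\overline B\to\mathbb R$ be Lipschitz continuous with $f=0$ on $S$. Suppose that $A_r(x)$ is regular for all $x\in\overline B$. Then, after replacing $f$ with $-f$ if necessary, $\inf_Bf<0$ and*
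$$\langle b,h\rangle<0$$
*whenever $h$ is a descent direction on some $A_r(x)$, $u\in S\cap B_r(x)$, and $b\in J(u)$.*

PROOF. Let $S_\pm$ be the set of all $u\in S$ such that $\pm f(y)>0$ for all $y\in B$ near $u$. These two sets are disjoint and relatively open in $S$.

Take $x,h,u,b$ as in the statement and choose $t>0$ with $[u-th,u+th]\subset B_r(x)$. If $\langle b,h\rangle>0$, then $\|u+th\|>1$. Thus, for all $y\in B$ near $u$, the segment $[y,y+th]$ lies in $B_r(x)$ and ends outside $\overline B$. By (2.2), $f$ strictly decreases along this segment until it meets $S$. Hence $f(y)>0$ and $u\in S_+$. In the same way, using $[y-th,y]$, we see that $\langle b,h\rangle<0$ implies $u\in S_-$.

For $u\in S$ and $b\in J(u)$, the nonempty open set of descent directions on $A_r(u)$ is not contained in $\ker b$. Therefore $S=S_+\cup S_-$. Since $S$ is connected and $\partial(-f)=-\partial f$, we can assume that $S=S_-$. Then $\inf_Bf<0$, and $\langle b,h\rangle\le0$ for all $x,h,u,b$ as in the statement. The inequality is strict, because $h$ can be varied in an open set. ◇

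We also need a theorem of Lau [11] (cf. also [5]): *if $X$ is reflexive with the Kadec–Klee property and $K\subset X$ is nonempty and closed, then the points that have a nearest point in $K$ are dense in $X$.*

PROOF of Theorem 2.4. We can assume that $\dim X=\infty$. Suppose that $f=0$ on $S$ and that all $A_r(x)$ are regular. We choose the sign of $f$ as in Proposition 2.5 and set $\mu:=\inf_Bf<0$.

For (1) let $r>\frac12$ and $a\in\partial f(0)$. Then $a\ne0$, and by reflexivity there is $u\in S$ with $-a/\|a\|\in J(u)$. The ball $B_r(u/2)$ contains $0$ and $u$. A descent direction $h$ on $A_r(u/2)$ satisfies $\langle a,h\rangle<0$ by definition and $\langle a,h\rangle>0$ by Proposition 2.5. This is a contradiction.

For (2) and (3) it is enough to consider $\frac13\le r\le\frac12$. If $B_r(z)\subset B$, we apply (2.2) with a unit descent direction on $B_r(z)$ and $t=r-s$. This gives
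$$\inf_{B_s(z)}f>\mu\qquad\text{for all }\ 0<s<r.\tag{2.6}$$
On the other hand we claim that
$$\inf_{B_s(0)}f=\mu\qquad\text{for all }\ 1-2r<s<1.\tag{2.7}$$
Otherwise there are such an $s$ and some $c$ with $\mu<c<\min\{0,\inf_{B_s(0)}f\}$. The set
$$K:=\{y\in\overline B\mid f(y)\le c\}$$
is nonempty, closed, and contained in $B\setminus B_s(0)$. Fix $\eta>0$ with $1-s+2\eta<2r$, so that in particular $\eta<s$. By Lau's theorem some $z\in B_\eta(0)$ has a nearest point $y\in K$. We set
$$d:=\|y-z\|\in\ ]s-\eta,1+\eta[\,,\qquad u:=\frac{y-z}{d}\in S.$$
Then
$$\|u-y\|\le|1-d|+\|z\|<1-s+2\eta<2r.$$
Hence $u,y\in B_r(x)$ for $x:=\frac12(u+y)$. Let $h$ be a descent direction on $A_r(x)$. By (2.2), $y+th\in K$ for small $t>0$. By Proposition 2.5, the directional derivative $\max_{b\in J(u)}\langle b,h\rangle$ of the norm at $u$ is negative. Thus
$$\|y+th-z\|=d\,\big\|u+\tfrac td h\big\|<d$$
for small $t>0$. This contradicts the choice of $y$ and proves (2.7).

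For (2) we have $1-2r<r$, so (2.6) and (2.7) contradict each other.

For (3) let $r=\frac13$. By Lipschitz continuity, (2.7) remains true for $s=\frac13$. Choose $y_k\in B_{1/3}(0)$ with $f(y_k)\to\mu$. From (2.6) we get
$$\liminf_{k\to\infty}\|y_k-z\|\ge\tfrac13\qquad\text{for all }\ \|z\|\le\tfrac23,\tag{2.8}$$
and in particular $\|y_k\|\to\frac13$. There are $h\in S$ and $\gamma\in\,]0,1[$ such that $f^0(B_{1/3}(0);h')\le-\gamma$ whenever $\|h'-h\|\le\gamma$. Fix $t\in\,]0,\frac16[$ and, for large $k$, set
$$h_k:=h-\gamma\,\frac{y_k+th}{\|y_k+th\|}.$$
For large $k$ the point $y_k+th_k$ is not in $B_{1/3}(0)$, since otherwise $f(y_k+th_k)\le f(y_k)-\gamma t<\mu$. Therefore
$$\|y_k+th\|-\gamma t=\|y_k+th_k\|\ge\tfrac13.$$
Together with (2.8) for $z=th$ we obtain
$$\liminf_{k\to\infty}\big(\|y_k+th\|+\|y_k-th\|-2\|y_k\|\big)\ge\gamma t.$$
But uniform smoothness implies that the left hand side is $o(t)$ as $t\to0$. ◇

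In Hilbert spaces a weaker bound is available without constant boundary values.

**Proposition 2.9.** *Let $X$ be a Hilbert space and let $f:\overline B\to\mathbb R$ be Lipschitz continuous with $\inf_Bf<\inf_Sf$. Then for every $r>1/\sqrt2$ some $A_r(x)$ is critical.*

PROOF. Let $s:=1/\sqrt2<r\le1$ and suppose that all $A_r(x)$ are regular. The boundary values were not used for (2.6). Hence there is $c<\inf_Sf$ such that $K:=\{y\in\overline B\mid f(y)\le c\}$ is nonempty and contained in $B\setminus B_s(0)$. If $[x-v,x+v]\subset K$, the parallelogram identity gives $\|v\|<s$.

Let $h\in S$ be a descent direction on $A_r(x)$. We translate the segment by $th$ with $0\le t\le r-s$. It stays in $B_r(x)$ and, by (2.2), it cannot reach $S$ and stays in $K$. One diagonal of the swept parallelogram has the form $[x'-v',x'+v']$ with
$$\|v'\|^2\ge\|v\|^2+\tfrac14(r-s)^2.$$
Starting from $v=0$ and repeating this step, we contradict $\|v\|<s$. ◇

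The examples below show that $1/\sqrt2$ cannot be replaced with a number below $\frac13$. We do not know the best constant in Proposition 2.9.

## 3 Descent directions on all balls

We now show that the radius $\frac13$ cannot be lowered in any infinite dimensional space.

**Theorem 3.1** (functions without critical balls). *Let $X$ be an infinite dimensional Banach space and let $0<r<\frac13$. Then there is a Lipschitz continuous $f:X\to\mathbb R$ such that*
$$f(y)=\|y\|\ \text{ for }\ \|y\|\ge1\qquad\text{and}\qquad 0\notin\partial f\big(\overline{B_r(x)}\big)\ \text{ for all }\ x\in X.\tag{3.2}$$
*If $X$ is not reflexive, $f$ can be chosen convex. If $X$ is a Hilbert space, $f$ can be chosen differentiable with Lipschitz continuous derivative.*

A continuous coercive convex function on a reflexive space has a minimizer. Together with Theorem 2.4 this gives the following statement.

**Corollary 3.3.** *Let $X$ be an infinite dimensional Banach space.*

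1. *We have $\varrho(X)\ge\frac13$, with equality if $X$ is reflexive and has the Kadec–Klee property.*
2. *If $X$ is uniformly convex and uniformly smooth (e.g. $L^p$ with $1<p<\infty$), then Rolle's theorem holds with radius $r$ if and only if $r\ge\frac13$.*
3. *For $0<r<\frac13$ there is a convex Lipschitz continuous function satisfying (3.2) if and only if $X$ is not reflexive.*

As in the pointwise counterexamples (cf. [4], [14]), minimizing sequences will escape through infinitely many directions. In [4] they follow a twisted tube. To reach the optimal radius in reflexive spaces, we instead let a convex hole grow in small steps until it exhausts the space. The hole is a neighborhood of the following sets.

**Proposition 3.4** (slow exhaustion). *Let $X$ be reflexive and infinite dimensional and let $R,\delta>0$. Then there are nonempty closed convex sets $M_0\subset M_1\subset\dots$ such that, with $p_n:=\operatorname{dist}(\cdot,M_n)$:*

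1. *$tM_n\subset M_n$ for all $t\ge1$ and all $n$.*
2. *$p_0(y)\ge R$ and $0\le p_n(y)-p_{n+1}(y)\le\delta$ for all $\|y\|\le R$ and all $n$.*
3. *$p_n(y)\to0$ for all $y\in X$.*

*For $X=\ell^2$ we can also achieve $M_n+v\subset M_n$ for all $v$ with nonnegative coordinates.*

PROOF. By Mazur's theorem $X^*$ contains a basic sequence $(a_k)_{k\ge0}$. By Baire's theorem some $e\in X$ lies in none of the kernels of the $a_k$. After rescaling we have $\langle a_k,e\rangle=1$ for all $k$. For $\tau\in[k,k+1]$ let
$$a_\tau:=(k+1-\tau)a_k+(\tau-k)a_{k+1},$$
and define
$$C_\tau:=\{w\in X\mid\langle a_\sigma,w\rangle\ge0\text{ for all }\sigma\ge\tau\}\quad(\tau\ge0),\qquad C_\tau:=C_0+|\tau|e\quad(\tau<0).$$
For $\tau\ge0$ these sets are closed convex cones, and $e\in C_0$. Hence $C_\tau$ increases with $\tau\in\mathbb R$, and $tC_\tau\subset C_\tau$ for $t\ge1$.

The cone $C_n$ contains the subspace $E_n:=\bigcap_{k\ge n}\ker a_k$. By reflexivity, the annihilator of $E_n$ is the closed linear span of $\{a_k\mid k\ge n\}$. These spans have intersection $\{0\}$, since $(a_k)$ is basic. Thus $\bigcup_nE_n$ is dense in $X$, and $\operatorname{dist}(y,C_\tau)\to0$ as $\tau\to\infty$ for every $y$.

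Now let $\|y\|\le R$ and $0\le k\le\tau\le\tau'\le k+1$. Since $0\in C_{\tau'}$, only points $w\in C_{\tau'}$ with $\|w\|\le2R$ matter for $\operatorname{dist}(y,C_{\tau'})$. Such points satisfy
$$\langle a_\sigma,w\rangle\ge-\lambda\quad\text{for all }\sigma\ge\tau,\qquad\text{where }\ \lambda:=2R\,\|a_{k+1}-a_k\|\,(\tau'-\tau).$$
Hence $w+\lambda e\in C_\tau$ and
$$0\le\operatorname{dist}(y,C_\tau)-\operatorname{dist}(y,C_{\tau'})\le\lambda\|e\|.$$
For $\tau\le\tau'\le0$ the same estimate holds with $\lambda=\tau'-\tau$.

Set $\tau_0:=-2R\|a_0\|$. Every $w\in C_{\tau_0}$ satisfies $\langle a_0,w\rangle\ge|\tau_0|$ and thus $\|w\|\ge2R$. We subdivide $[\tau_0,0]$ and each interval $[k,k+1]$ into finitely many sufficiently short pieces. This gives $\tau_0<\tau_1<\dots$ with $\tau_n\to\infty$ such that $M_n:=C_{\tau_n}$ satisfies (1)–(3).

For $X=\ell^2$ we take $e=(2^{-k})_{k\ge0}$ and let $a_k$ be $2^k$ times the $k$-th coordinate functional. ◇

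PROOF of Theorem 3.1. *(a) Let $X$ be reflexive.* Set $\delta:=(1-3r)/7$ and take $M_n,p_n$ from Proposition 3.4 with $R=1$. We choose $\chi,\psi,\omega\in C^\infty(\mathbb R)$ as follows:

- $\chi(t)=0$ for $t\le r+\delta$, $\ \chi(t)=1$ for $t\ge r+4\delta$, and $\chi'>0$ in between.
- $\psi$ is nonincreasing, $\psi(t)=1$ for $t\le1-\delta$, and $\psi(t)=0$ for $t\ge1$.
- $\omega$ is nondecreasing, constant for $t\le1-2\delta$, and $\omega(t)=t$ for $t\ge1-\delta$.

Define
$$g(y):=\sum_{n\ge0}2^{-n}\chi(p_n(y)),\qquad f(y):=\omega(\|y\|)-\psi(\|y\|)\,g(y).\tag{3.5}$$
The function $g$ is nonnegative, bounded, and Lipschitz continuous. Hence $f$ is Lipschitz continuous, and $f(y)=\|y\|$ for $\|y\|\ge1$.

Fix $x\in X$. Let $m$ be the first index with $p_m(x)<2r+4\delta$, and choose $l\in M_m$ with $\|x-l\|<2r+4\delta$. We show that
$$h:=x-\big(1+\tfrac2\delta\big)\,l$$
is a descent direction on $\overline{B_r(x)}$.

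Choose $N$ with $p_N(x)<\delta/2$. On $B_{r+\delta/2}(x)$ all terms of $g$ with $n\ge N$ vanish. Let $y\in\overline{B_r(x)}$ and $a\in\partial f(y)$. The chain rule (cf. [6, Theorem 2.3.9]) gives
$$a=\alpha b-\sum_{n<N}\beta_nb_n\qquad\text{with }\ b\in J(y),\ \ b_n\in\partial p_n(y),\tag{3.6}$$
where
$$\alpha=\omega'(\|y\|)-\psi'(\|y\|)g(y)\ge0,\qquad\beta_n=2^{-n}\psi(\|y\|)\chi'(p_n(y))\ge0.$$

If $\alpha>0$, then $\|y\|\ge1-2\delta$ and
$$\langle b,l\rangle\ge\|y\|-\|y-l\|\ge1-2\delta-(3r+4\delta)=\delta.$$
Since $\|x-l\|<1$, it follows that
$$\langle b,h\rangle=\langle b,x-l\rangle-\tfrac2\delta\langle b,l\rangle\le-1.\tag{3.7}$$

If $\beta_n>0$, then $r+\delta<p_n(y)<r+4\delta$. Thus $p_n(x)<2r+4\delta$ and $n\ge m$. By Proposition 3.4 (1) we have $x-h\in M_n$, so $p_n(y-h)\le r$. Convexity of $p_n$ gives
$$\langle b_n,h\rangle\ge p_n(y)-p_n(y-h)\ge\delta.\tag{3.8}$$

Hence every term in (3.6) contributes a nonpositive amount to $\langle a,h\rangle$. It remains to bound one coefficient from below. If $\|y\|\ge1-\delta$, then $\alpha\ge1$. Otherwise $\psi(\|y\|)=1$, and the numbers $p_n(y)$ decrease from $p_0(y)\ge1$ to $p_N(y)<r+\delta$ in steps of size at most $\delta$. So $p_n(y)\in[r+2\delta,r+3\delta]$ for some $n<N$. For this index $\beta_n\ge2^{-N}\kappa$, where $\kappa>0$ is the minimum of $\chi'$ on that interval. Since $N$ does not depend on $y$, we conclude that
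$$f^0\big(\overline{B_r(x)};h\big)\le-\min\{1,\,2^{-N}\kappa\delta\}<0.$$

*(b) Let $X$ be a Hilbert space.* We use the same $f$. If $\pi_n$ is the metric projection onto $M_n$, then $\mathrm{id}-\pi_n$ is nonexpansive and is the derivative of $\frac12p_n^2$. Thus $\chi\circ p_n$ has the derivative $\Theta(y-\pi_ny)$, where $\Theta(v):=\chi'(\|v\|)\,v/\|v\|$ and $\Theta(0):=0$. The map $\Theta$ is bounded, Lipschitz continuous, and independent of $n$. Hence $g$ has a bounded Lipschitz continuous derivative. The same is true for $\omega(\|\cdot\|)$ and $\psi(\|\cdot\|)$. Since $g$ and $\psi$ are bounded, it is also true for $f$.

*(c) Let $X$ be nonreflexive.* Here we use the classical device of nested bounded convex sets with empty intersection. To control their distance from a given point we need the quantitative form of James' theorem due to Granero, Hernández & Pfitzner [9]: *if $D$ is a subset of the closed unit ball of $X^{**}$ on which every $a\in X^*$ attains its norm, then*
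$$\sup_{z\in D}\operatorname{dist}(z,X)=\sup_{z\in X^{**},\,\|z\|\le1}\operatorname{dist}(z,X).$$
In our case the right hand side equals $1$ by Riesz' lemma. Set
$$\delta:=\frac{1-3r}{3},\qquad s:=2r+2\delta,\qquad\theta:=\frac{2r+\delta}{s}<1.$$
Then there is $a\in X^*$ with $\|a\|=1$ that attains its norm at no $z\in X^{**}$ with $\|z\|\le1$ and $\operatorname{dist}(z,X)\le\theta$. Consider the decreasing nonempty convex sets
$$K_n:=\{v\in X\mid\|v\|\le s,\ \langle a,v\rangle\ge s(1-2^{-n})\}\qquad(n\ge0).$$
For every $x\in X$ there is an index $N$ with
$$\operatorname{dist}(x,K_N)\ge2r+\delta.\tag{3.9}$$
Indeed, otherwise there are $v_n\in K_n$ with $\|v_n-x\|<\theta s$ for all $n$. A weak$^*$ cluster point $z\in X^{**}$ of $(v_n/s)$ then satisfies $\|z\|\le1$, $\langle z,a\rangle=1$, and $\|z-x/s\|\le\theta$. This contradicts the choice of $a$.

With $\lambda:=\delta/8$ and $w_n:=(1-\lambda)\lambda^n$ we define
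$$g(y):=\sum_{n\ge0}w_n\max\{r,\operatorname{dist}(y,K_n)\},\qquad f(y):=\max\big\{\|y\|,\ 1-\delta+\tfrac\delta2\,g(y)\big\}.$$
Both functions are convex and Lipschitz continuous. Since $0\le g(y)\le1+\|y\|$, we have $f(y)=\|y\|$ for $\|y\|\ge1$.

Given $x$, take $N$ as in (3.9), choose $v\in K_N$, and set $h:=v-x$. Let $y\in\overline{B_r(x)}$. Then $\|y+h-v\|\le r$ and $\|y+h\|\le s+r=1-\delta$. At $y+h$ the maxima in the definition of $g$ equal $r$ for $n\le N$ and are at most $2$ for $n>N$. At $y$ all of them are at least $r$, and the $N$-th is at least $r+\delta$. Consequently
$$g(y+h)-g(y)\le-\delta w_N+2\sum_{n>N}w_n\le(-\delta+4\lambda)\,w_N=-\tfrac\delta2\,w_N.$$
Since $f(y+h)=1-\delta+\frac\delta2g(y+h)$, convexity gives
$$f^0(y;h)\le f(y+h)-f(y)\le-\tfrac{\delta^2}{4}\,w_N.$$
So $h$ is a descent direction on $\overline{B_r(x)}$. ◇

The next example shows that Theorem 2.4 (2) fails without the Kadec–Klee property, and that $\frac12$ is the best constant in Theorem 2.4 (1).

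**Example 3.10.** For $0<r<\frac12$ we construct a space $X$ isomorphic to $\ell^2$ and a Lipschitz continuous $f:X\to\mathbb R$ satisfying (3.2).

Write $r=\frac12-4\delta$. Choose $\nu_1,\dots,\nu_d\in[\frac13,1]$ such that for every $s\in[\frac12,\frac32]$ there is some $j$ with $|\nu_js-\frac12|\le\delta$. For $v\in\ell^2$ let $|v|$ be its norm and let $v^+,v^-\ge0$ be its positive and negative parts. On $X:=\mathbb R\times(\ell^2)^d$, with points $y=(y_0,y_1,\dots,y_d)$, we define
$$q_j^\pm(y):=|y_j^\pm|\pm\nu_jy_0,\qquad\|y\|:=q(y):=\max\{|y_0|,\ q_j^+(y),\ q_j^-(y)\mid1\le j\le d\}.$$
The $q_j^\pm$ are continuous and sublinear, $q_j^+(-y)=q_j^-(y)$, and $|y_j|\le q_j^+(y)+q_j^-(y)\le2\|y\|$. Hence $q$ is a norm equivalent to the Hilbert norm.

Take $M_n\subset\ell^2$ and $p_n$ from Proposition 3.4 with $R=2$. The last statement of that proposition gives $p_n(v+w)\le p_n(v)+|w^-|$. Thus the convex functions
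$$P_{jn}(y):=p_n(y_j)-\nu_jy_0$$
satisfy $P_{jn}(y+z)\le P_{jn}(y)+q_j^-(z)$, so they are Lipschitz continuous of rank $1$. Let $\chi\in C^\infty(\mathbb R)$ satisfy $\chi(t)=0$ for $t\le0$, $\chi(t)=1$ for $t\ge3\delta$, and $\chi'>0$ in between. We set
$$g:=\sum_{j=1}^d\sum_{n\ge0}2^{-n}\chi\circ P_{jn},\qquad F(y):=1-\tfrac\delta2(1+y_0)-\varepsilon g(y),\qquad f:=\max\{q,F\}.$$
Here $\varepsilon>0$ is so small that $\varepsilon g\le\delta$ and $6\varepsilon L<\delta^2$, where $L$ is a Lipschitz constant of $g$. Then $F(y)\le1+\frac\delta2(\|y\|-1)$ on $X$ and $F\ge1-2\delta$ on $\overline B$. In particular $f(y)=\|y\|$ for $\|y\|\ge1$.

Fix $x\in X$. In $\overline{B_r(x)}$ the functions $q$ and $F$ can agree with $f$ only on
$$A':=\{y\in\overline{B_r(x)}\mid\|y\|\ge1-2\delta\}\qquad\text{and}\qquad A'':=\overline{B_r(x)}\cap\overline B,$$
respectively. By the rule for pointwise maxima (cf. [6, Prop. 2.3.12]), it suffices to find $h$ with $q^0(A';h)<0$ and $F^0(A'';h)<0$. A condition on an empty set is void. For $y\in A'$ we have
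$$q^0(y;-x)\le\|y-x\|-\|y\|\le-\tfrac12.\tag{3.11}$$
We distinguish three cases.

(1) If $\|x\|>\frac32$, then $A''=\emptyset$ and we take $h=-x$.

(2) If $\|x\|\le\frac32$ and $x_0\le\frac12$, we take $h:=(\frac12+\delta,0,\dots,0)-x$. For $y\in A'$ we have $\|y+h\|\le\frac12+\delta+r=1-3\delta$, so $q^0(y;h)\le-\delta$. Since $h_0\ge\delta$ and $\|h\|\le3$, we also have $F^0(y;h)\le-\frac{\delta^2}{2}+3\varepsilon L<0$ for all $y$.

(3) In the remaining case $x_0\in[\frac12,\frac32]$, and we fix $j$ with $|\nu_jx_0-\frac12|\le\delta$. We identify $\ell^2$ with the $j$-th factor of $X$. Notice that
$$\lim_{n\to\infty}P_{jn}(x)=-\nu_jx_0\le-r-3\delta.\tag{3.12}$$
Let $m$ be the first index with $P_{jm}(x)\le r+3\delta$. Let $l$ be the point of $M_m$ nearest to $x_j$ with respect to $|\cdot|$, and set
$$v:=x_j-l,\qquad h':=v-\tfrac1\delta\,l.$$
Since $l+v^+\in M_m$, minimality gives $v^+=0$. Moreover $|v|=P_{jm}(x)+\nu_jx_0\le1$. Hence
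$$q_j^\pm(v)\le1,\qquad q_j^+(x-l)=\nu_jx_0\le\tfrac12+\delta,\qquad q_j^-(x-l)=P_{jm}(x)\le\tfrac12-\delta.$$
It follows that $q_j^\pm(y-l)\le1-3\delta$ for $y\in\overline{B_r(x)}$. If $y\in A'$ and $q_j^\pm(y)=\|y\|$ for one of the signs, then for that sign
$$(q_j^\pm)^0(y;h')\le q_j^\pm(v)+\tfrac1\delta\big(q_j^\pm(y-l)-q_j^\pm(y)\big)\le0.$$
All other functions in the maximum defining $q$ are constant in direction $h'$. Therefore $q^0(y;h')\le0$ on $A'$.

In $F$ only the terms containing $\chi\circ P_{jn}$ with our fixed $j$ vary in direction $h'$. By (3.12) there is $N$ with $P_{jN}(x)<-r-2\delta$. So the terms with $n\ge N$ vanish on $B_{r+2\delta}(x)$. Let $y\in A''$. If $\chi'(P_{jn}(y))>0$, then $0<P_{jn}(y)<3\delta$ and hence $n\ge m$. The $j$-th component of $x-h'$ is $(1+\frac1\delta)l\in M_n$, and thus
$$P_{jn}(y-h')\le P_{jn}(x-h')+r=-\nu_jx_0+r\le-3\delta.$$
By convexity, $\langle b,h'\rangle\ge3\delta$ for all $b\in\partial P_{jn}(y)$.

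Since $|y_j|\le2$ and $|y_0|\le1$, the numbers $P_{jn}(y)$ decrease from $P_{j0}(y)\ge1$ to $P_{jN}(y)<0$ in steps of size at most $\delta$. So one of them with $n<N$ lies in $[\delta,2\delta]$. The chain rule now gives
$$F^0(y;h')\le-3\delta\varepsilon\,2^{-N}\min_{[\delta,2\delta]}\chi'<0\qquad\text{for all }\ y\in A''.$$
By (3.11) and the Lipschitz continuity of $F$, the vector $h:=h'-\tau x$ has both required properties for small $\tau>0$.

Without reflexivity even the trivial bound $\varrho(X)\le1$ is attained. For this we use the functional by which [12, Example 3.9] shows that optimal descent directions need not exist.

**Example 3.13.** Let $X=c_0$, $0<r<1$, and $\delta:=(1-r)/3$. With $a=(2^{-k})_{k\ge1}\in\ell^1$ we consider the convex function
$$f(y):=\max\{\|y\|,\ 1-\delta-\delta\langle a,y\rangle\}.$$
It agrees with the norm for $\|y\|\ge1$, and it can do so only where $\|y\|\ge1-2\delta$. Given $x\in c_0$, choose $N$ with $|x_N|<\delta$ and $\tau>0$ with $\tau\langle a,x\rangle<2^{-N}$. Set $h:=e_N-\tau x$, where $e_N$ is the $N$-th unit vector. Then $\langle a,h\rangle>0$, so the affine function decreases in direction $h$.

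Let $y\in\overline{B_r(x)}$ with $\|y\|\ge1-2\delta$. Every index $k$ with $|y_k|=\|y\|$ satisfies $x_k\operatorname{sign}y_k\ge\delta$. Hence $k\ne N$ and $h_k\operatorname{sign}y_k\le-\tau\delta$. The directional derivative of the norm at $y$ in direction $h$ is therefore at most $-\tau\delta$. Thus $f$ satisfies (3.2), and $\varrho(c_0)=1$.

We return to the strategy sketched in [12, Example 3.19], where the method stops or reduces the radius when it meets a critical ball.

**Example 3.14.** Let $X$ be an infinite dimensional Hilbert space, let $0<\varepsilon<r<\frac13$, and let $f$ be the function (3.5). It is coercive and has a Lipschitz continuous derivative. From any starting point we iterate with optimal descent directions,
$$x_{k+1}:=x_k-\varepsilon\,\frac{\tilde a_k}{\|\tilde a_k\|},$$
where $\tilde a_k$ is the element of least norm in $\partial f\big(\overline{B_\varepsilon(x_k)}\big)$ (cf. [12, Theorem 3.10]). By (3.2) we always have $\tilde a_k\ne0$. So the method never stops and never reduces its radius.

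By (2.2), $f(x_{k+1})\le f(x_k)-\varepsilon\|\tilde a_k\|$. Hence the iterates are bounded and $\tilde a_k\to0$. If $\|x_k-z\|\le r-\varepsilon$, then $\tilde a_k$ belongs to the closed set $\partial f\big(\overline{B_r(z)}\big)$, which does not contain $0$. Thus every ball of radius $r-\varepsilon$ is visited only finitely often. In particular, the uniform lower bound of [12, Prop. 2.14] fails on closed bounded sets, even if a common regular radius exists. A step size control therefore cannot rely on the exact test $0\in\partial f(A)$ alone. A test with positive tolerance, such as the null step condition in [13], is eventually satisfied here.

## References

[1] D. Azagra, M. Cepedello Boiso. Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds. *Duke Math. J.* 124 (2004), 47–66.

[2] D. Azagra, R. Deville. Subdifferential Rolle's and mean value inequality theorems. *Bull. Austral. Math. Soc.* 56 (1997), 319–329.

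[3] D. Azagra, J. Gómez, J. A. Jaramillo. Rolle's theorem and negligibility of points in infinite dimensional Banach spaces. *J. Math. Anal. Appl.* 213 (1997), 487–495.

[4] D. Azagra, M. Jiménez-Sevilla. The failure of Rolle's theorem in infinite-dimensional Banach spaces. *J. Funct. Anal.* 182 (2001), 207–226. Cf. arXiv:math/0002108.

[5] J. M. Borwein, S. Fitzpatrick. Existence of nearest points in Banach spaces. *Canad. J. Math.* 41 (1989), 702–720.

[6] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[7] M. García-Bravo. Extraction of critical points of smooth functions on Banach spaces. arXiv:1905.04087.

[8] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Programming* 13 (1977), 14–22.

[9] A. S. Granero, J. M. Hernández, H. Pfitzner. The distance $\operatorname{dist}(\mathcal B,X)$ when $\mathcal B$ is a boundary of $B(X^{**})$. *Proc. Amer. Math. Soc.* 139 (2011), 1095–1098.

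[10] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

[11] K.-S. Lau. Almost Chebyshev subsets in reflexive Banach spaces. *Indiana Univ. Math. J.* 27 (1978), 791–795.

[12] J. Mankau, F. Schuricht. Gradients on sets. arXiv:1803.06243.

[13] J. Mankau, F. Schuricht. A nonsmooth nonconvex descent algorithm. arXiv:1910.11199.

[14] S. A. Shkarin. On Rolle's theorem in infinite-dimensional Banach spaces. *Math. Notes* 51 (1992), 311–317.

[15] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *Proc. 37th International Conference on Machine Learning*, 2020.
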